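# A Separation between Two-Level and Three-Level Compositional Reformulations of AUC

Claude

*Autonomous unpublished manuscript*

## Abstract

The Area Under the ROC Curve (AUC) is a pairwise statistic, whereas stochastic compositional algorithms work with nested averages over single examples. Wang, Liu, and Gu recently wrote the square surrogate of nonlinear AUC as a two-level composition with two inner averages. We ask how far this format can be pushed towards AUC itself. Consider formulas that approximate the AUC of $b$-bit scores within $\epsilon$ on all score distributions, where $b$ is large and $2^{-b/2}\le\epsilon\le 2^{-9}$. We prove that every such two-level formula needs $\Omega\big(b^{3/2}/(\epsilon\log b)\big)$ inner averages, even if its component functions are arbitrary and its averages are exact. In contrast, we construct a three-level formula with $O(b/\epsilon)$ inner averages, and show that this order is optimal for every fixed number of levels from three on. Thus a third level saves a factor of at least order $\sqrt b/\log b$, and any fixed number of further levels saves only a constant factor. For two levels we also give an $O(b^2/\epsilon)$ upper bound; the exact exponent remains open. The separation extends to the ramp surrogate on real-valued scores.

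## 1 Introduction

When one class is rare, a classifier is usually judged by how it ranks examples. A screening test, for instance, is useful if sick patients tend to score above healthy ones, and AUC is the probability of this event (Hanley and McNeil 1982). Because AUC depends on pairs of examples, many scalable methods first replace it by an objective that reads one example at a time.

For the square surrogate, this can be done exactly. Ying, Wen, and Lyu (2016) obtained a pointwise saddle point problem, and Yang et al. (2020) obtained a pointwise empirical risk for linear models. Wang, Liu, and Gu (2026) treated nonlinear models by a two-level composition. Its inner level computes the two class means of the score, and its outer level averages a function of one example and these means. Their Compositional Stochastic Hard Thresholding (CSHT) algorithm is built on this format.

The square loss is only a proxy, so it is natural to add inner averages until the objective tracks AUC itself. We call their number the *width*. It counts the auxiliary quantities that a compositional algorithm must estimate. A list of $O(1/\epsilon)$ quantiles determines the AUC of $b$-bit scores within $\epsilon$ and occupies $O(b/\epsilon)$ bits. One might therefore expect $O(b/\epsilon)$ exact real averages to suffice. We show that this is false for two levels and true for three.

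Our contributions are the following. They concern error $\epsilon$ on all score distributions, for large $b$ and $2^{-b/2}\le\epsilon\le2^{-9}$.

- We prove that two-level formulas need width $\Omega\big(b^{3/2}/(\epsilon\log b)\big)$. A narrower formula assigns exactly the same value to two scorers whose AUCs differ by at least $3\epsilon$.
- We construct a continuous three-level formula of width $O(b/\epsilon)$ and prove a matching lower bound for every fixed number of levels. We also construct a continuous two-level formula of width $O(b^2/\epsilon)$.
- We transfer the separation to the ramp surrogate with margin $2^{-b-1}$ on scores in $[0,1]$.

## 2 Related Work

**AUC Maximization.** Calders and Jaroszewicz (2007) approximated the ranking indicator by a polynomial, which expresses the objective through score moments. Zhu, Wu, and Yang (2022) studied composite objectives built from class means and variances. Both are two-level formulas in our sense; see Yang and Ying (2022) for a survey. Separable expansions $\sum_i\phi_i(s)\psi_i(s')$ of the indicator are governed by the approximate rank of the greater-than matrix (Alon et al. 2013). Rank bounds do not cover outer functions that are nonlinear in the inner averages.

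**Compositional Optimization.** Stochastic methods exist for two levels (Wang, Fang, and Liu 2017; Lian, Wang, and Liu 2017) and for more (Yang, Wang, and Fang 2019). These works take the composition as given. We ask which compositions can represent the target.

**Linear Sketching.** Inner averages are linear measurements of the score distributions. Volume arguments for sparse recovery (Do Ba et al. 2010) give lower bounds of order $b/\epsilon$ in our notation, and Theorem 2 applies their argument once per level. We know of no earlier bound beyond this order for general two-level formulas.

Dyadic sketches of distribution functions appear in Cormode and Muthukrishnan (2005). Megow, Stein, and Verschae (2026) give a nonadaptive one whose size is of order $b^4/\epsilon^2$ in our notation. Gopalan et al. (2025) study the communication cost of estimating pairwise expectations, including AUC, and Proposition 2 uses their debiasing identity. The first level of our three-level formula is the tree hashing scheme of Cheraghchi and Nakos (2020) and Price and Scarlett (2020) for group testing.

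## 3 Method

### 3.1 Preliminaries and Notations

Logarithms are to base 2, and $\mathrm{clip}(z)=\min\{1,\max\{0,z\}\}$. A scorer $h(\boldsymbol w;\boldsymbol x)$ takes values in $\{0,\dots,N-1\}$, where $N=2^b$. Let $P$ and $Q$ be the distributions of the score in the positive and negative classes. The AUC is

$$A(P,Q)=\sum_{s\ge s'}P(s)Q(s').$$

We use the same expression for signed vectors, so $A$ is a bilinear form. Fix the imbalance ratio $r\in(0,1)$. The average of a function of a score and a label is

$$\mathbb E\,g(s,y)=r\sum_sP(s)g(s,1)+(1-r)\sum_sQ(s)g(s,-1).$$

Class-conditional means are averages of this kind, with a factor $\mathbb I_{[y=1]}/r$ or $\mathbb I_{[y=-1]}/(1-r)$.

A *dyadic interval of depth $l$* consists of all scores with given first $l$ bits. These intervals form a binary tree. We write $I_l(s)$ for the one of depth $l$ that contains $s$.

### 3.2 Compositional Reformulation

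**Definition 1. (Compositional Formula)** *An $L$-level formula consists of functions $g_1,\dots,g_L$ and computes*

$$u_t=\mathbb E\,g_t(s,y;u_1,\dots,u_{t-1})\in\mathbb R^{m_t},\qquad t=1,\dots,L,$$

*where $m_t\ge0$ and $m_L=1$. Its width is $m_1+\dots+m_{L-1}$, and its error is $\sup_{P,Q}|u_L-A(P,Q)|$. It is continuous if each $g_t$ is continuous in $u_1,\dots,u_{t-1}$.*

Let $W_L(b,\epsilon)$ be the least width of an $L$-level formula with error at most $\epsilon$. The objective of Wang, Liu, and Gu (2026) is a continuous two-level formula of width 2. Their inner map also passes $\boldsymbol w$ through unchanged, and we do not count those coordinates.

### 3.3 Algorithm

We now describe a three-level formula for $0<\epsilon\le1$. The first level finds where the negative scores may be concentrated. The second builds a histogram adapted to those places, and the third looks up each positive score in it.

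Put $q=\lceil2/\epsilon\rceil$ and $Z=8qb+1$. For $l=1,\dots,b$, let $\pi_l$ map the dyadic intervals of depth $l$ to $\{1,\dots,16q\}$. These maps are fixed in advance by Lemma 1 in Appendix A. For a dyadic interval $I$ with at least two elements, let $\mathrm{mid}(I)$ be the first score of its right half. Let $\phi_i(z)=\max\{0,1-|z-i|\}$ for $i=0,\dots,3Z$.

---

**Algorithm 1: Three-Level AUC Formula**

**Input:** Score distributions $P,Q$, accuracy $\epsilon$, maps $\pi_1,\dots,\pi_b$

**Output:** $\widehat A$

1. Compute the averages $c_{l,i}=Q\{s:\pi_l(I_l(s))=i\}$ for all $l,i$.
2. Set $\omega=1$ at the root. For $I$ of depth $l\ge1$ with parent $I'$, set
$$\omega(I)=\min\{\omega(I'),\ \mathrm{clip}(2c_{l,\pi_l(I)}/\epsilon-1)\}.$$
Let $\Lambda(s)=3\sum_{I:\,\mathrm{mid}(I)\le s}\omega(I)$. Compute the averages $f_j=\sum_sQ(s)\phi_j(\Lambda(s))$ for $j=0,\dots,3Z$.
3. Let $\widehat F(s)=\sum_{i,j:\,j\le i+1}\phi_i(\Lambda(s))f_j$. Return the average $\widehat A=\sum_sP(s)\widehat F(s)$.

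---

**Proposition 1.** *(Proof in Appendix A) For $b\ge1$ and $0<\epsilon\le1$, Algorithm 1 is a continuous three-level formula of width at most $124b/\epsilon$. For all $Q$ and $s$,*

$$0\le\widehat F(s)-Q\{s':s'\le s\}\le\epsilon.\tag{1}$$

*In particular, its error is at most $\epsilon$.*

Two levels suffice at the price of another factor $b$.

**Proposition 2.** *(Proof in Appendix A) For $b\ge1$ and $0<\epsilon\le1$, there is a continuous two-level formula of width $O(b^2/\epsilon)$ and error at most $\epsilon$.*

## 4 Lower Bound Analysis

This section shows that a price polynomial in $b$ is unavoidable for two levels. We first fix the setting.

### 4.1 Basic Assumptions

**Assumption 1. (Accuracy Range)** *We have $b\ge b_0$ for a sufficiently large absolute constant $b_0$, and $2^{-b/2}\le\epsilon\le2^{-9}$.*

**Remark 1.** *The functions $g_t$ may depend on $b$, $\epsilon$ and $r$, and need not be smooth or efficiently computable. The same functions must serve all pairs $(P,Q)$. If $r$ is rational, the empirical distributions of finite datasets with ratio $r$ are dense among these pairs. Hence, for continuous formulas, the lower bounds on $W_L$ also hold when accuracy is required only on all such datasets.*

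### 4.2 Main Theorem

**Theorem 1.** *(Proof in Appendix B) There is an absolute constant $c>0$ with the following property. Under Assumption 1, consider a two-level formula of width*

$$m\le\frac{c\,b^{3/2}}{\epsilon\log b}.$$

*Then there are pairs $(P,Q)$ and $(P',Q')$ that produce the same $u_1$ and $u_2$ and satisfy $|A(P,Q)-A(P',Q')|\ge3\epsilon$. Consequently, $W_2(b,\epsilon)>c\,b^{3/2}/(\epsilon\log b)$.*

**Remark 2.** *The obstruction already occurs for 1-sparse linear models. Take two features whose class-conditional distributions are $(P,Q)$ and $(P',Q')$. The formula gives $\boldsymbol w=(1,0)$ and $\boldsymbol w=(0,1)$ the same objective value, although their AUCs differ by at least $3\epsilon$. The bound on $W_2$ also holds if the component functions may read $\boldsymbol w$ and $\boldsymbol x$: for a single feature with weight 1, these reveal only the score.*

The proof uses a Euclidean norm on the inner averages, supplied by a theorem of Pisier. We restrict to a large family of distributions whose inner averages lie in one Euclidean ball, and reveal the scores digit by digit. Martingale increments are orthogonal, so some digit moves the inner averages very little while still deciding many comparisons. We then cancel this small movement against a similar one elsewhere on the score axis.

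The next theorem limits what further levels can achieve.

**Theorem 2.** *(Proof in Appendix C) Under Assumption 1, for every $L\ge2$,*

$$W_L(b,\epsilon)+1>\frac{b}{768\,\epsilon\log(32L)}.$$

Since empty levels are allowed, $W_L\le W_3$ for $L\ge3$. Combining the two theorems with Proposition 1 gives the separation.

**Corollary 1.** *Let $b\to\infty$, with $\epsilon$ as in Assumption 1. Then $W_L(b,\epsilon)=\Theta(b/\epsilon)$ for every fixed $L\ge3$, whereas*

$$\frac{W_2(b,\epsilon)}{W_3(b,\epsilon)}=\Omega\left(\frac{\sqrt b}{\log b}\right).$$

The separation does not rely on ties or on the discontinuity of the indicator. For finitely supported $P,Q$ on $[0,1]$, define the ramp surrogate with margin $\gamma$ by

$$A_\gamma(P,Q)=\sum_{s,s'}P(s)Q(s')\,\mathrm{clip}\left(\frac12+\frac{s-s'}{2\gamma}\right).$$

**Corollary 2.** *(Proof in Appendix D) Under Assumption 1, let $\gamma=2^{-b-1}$. Approximating $A_\gamma$ within $\epsilon$ on all such $P,Q$ with two levels requires width*

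$$\Omega\left(\frac{\log^{3/2}(1/\gamma)}{\epsilon\log\log(1/\gamma)}\right),$$

*while width $O(\epsilon^{-1}\log(1/\gamma))$ suffices with three levels.*

## 5 Conclusion

We studied how far the two-level reformulation behind CSHT can be extended from the square surrogate to AUC itself. Under Assumption 1, its optimal width lies between the orders $b^{3/2}/(\epsilon\log b)$ and $b^2/\epsilon$, while three levels attain the order $b/\epsilon$, which is optimal at any fixed depth. The results concern representation and give no convergence rate for training. They are also asymptotic: our constants do not separate the two formats at standard machine precisions. Future work includes determining the two-level exponent in $[3/2,2]$ and finding a three-level formula that is well conditioned for hard thresholding methods.

## Appendix A: Proofs of Propositions 1 and 2

Given sets $S_l\subseteq\{1,\dots,16q\}$, declare that the root *survives*, and that an interval $I$ of depth $l$ survives if its parent does and $\pi_l(I)\in S_l$. The following counting argument is due to Cheraghchi and Nakos (2020).

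**Lemma 1.** *There are maps $\pi_1,\dots,\pi_b$ such that, for all sets $S_1,\dots,S_b$ of size at most $q$, at most $Z$ intervals survive.*

*Proof.* Choose all values $\pi_l(I)$ independently and uniformly. If more than $Z$ intervals survive, then so does a rooted subtree with exactly $Z$ non-root nodes. The number of such subtrees is at most the $(Z+1)$-st Catalan number, which is at most $4^Z$. For fixed sets $S_l$, each survives with probability at most $16^{-Z}$. There are at most $2^{16qb}$ choices of the sets. The failure probability is therefore at most $2^{16qb-2Z}<1$. ∎

**Proof of Proposition 1.** Each level is a continuous function of the preceding averages. The width is $16qb+3Z+1=40qb+4\le124b/\epsilon$.

Let $S_l=\{i:c_{l,i}>\epsilon/2\}$. Since $\sum_ic_{l,i}=1$, we have $|S_l|\le q$. Every interval with $\omega(I)>0$ survives, so Lemma 1 gives $0\le\Lambda\le3Z$. On this range the functions $\phi_i$ sum to one. Moreover, $\Lambda$ is nondecreasing. If $Q(I)\ge\epsilon$, then $I$ and its non-root ancestors all have counters at least $\epsilon$, so $\omega(I)=1$.

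Write $\widehat F(s)=\sum_{s'}Q(s')\kappa(s,s')$, where

$$\kappa(s,s')=\sum_{j\le i+1}\phi_i(\Lambda(s))\phi_j(\Lambda(s'))\in[0,1].$$

Consider any $i,j$ with $\phi_i(\Lambda(s))\phi_j(\Lambda(s'))>0$.

- If $s'\le s$, then $j<\Lambda(s')+1\le\Lambda(s)+1<i+2$. Hence $\kappa(s,s')=1$.
- If $s'>s$, let $I$ be the smallest dyadic interval containing both, so that $s<\mathrm{mid}(I)\le s'$. When $Q(I)\ge\epsilon$, we have $\Lambda(s')\ge\Lambda(s)+3$. Then $j>\Lambda(s)+2>i+1$, and $\kappa(s,s')=0$.

Any remaining $s'$ lies in the largest dyadic interval that contains $s$ and has $Q$-mass below $\epsilon$. This proves (1). Averaging over $P$ bounds the error. ∎

**Proof of Proposition 2.** Let $T\mu=(\mu(I))_I$ list the masses of all dyadic intervals. Each column of $T$ has Euclidean norm $\sqrt{b+1}$. Grouping pairs by the smallest dyadic interval containing them gives

$$A(\mu,\nu)=\sum_s\mu(s)\nu(s)+\sum_{|I|\ge2}\mu(I_{\rm right})\nu(I_{\rm left}).$$

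Hence $|A(\mu,\nu)|\le2\|T\mu\|_2\|T\nu\|_2$.

Carl and Pajor (1988) proved that, for a linear map $T$ from $\ell_1^N$ to a Hilbert space and $1\le m\le N$, there is a subspace of codimension less than $m$ on which $T$ has norm at most $C\|T\|\sqrt{\log(1+N/m)/m}$. Here $C$ is absolute. So for every $m\ge1$ there is $G\in\mathbb R^{m\times N}$ with

$$\|T\mu\|_2^2\le C'b^2\|\mu\|_1^2/m\quad\text{whenever }G\mu=0.$$

For $m>N$, take $G$ injective.

The image of the probability simplex under $G$ is a polytope. Triangulate it, choose a preimage distribution for each vertex, and interpolate linearly. Precomposing with the nearest-point projection onto the polytope gives a continuous map $\psi$ from $\mathbb R^m$ to distributions with $G\psi(GP)=GP$ for all $P$.

The inner level computes $GP$ and $GQ$. With $\widehat P=\psi(GP)$ and $\widehat Q=\psi(GQ)$, the outer level computes

$$\widehat A=A(P,\widehat Q)+A(\widehat P,Q)-A(\widehat P,\widehat Q).$$

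Given the inner level, this is affine in $(P,Q)$, so it is a pointwise average. Its error is $|A(P-\widehat P,Q-\widehat Q)|\le8C'b^2/m$. Take $m=\lceil8C'b^2/\epsilon\rceil$. ∎

## Appendix B: Proof of Theorem 1

### B.1 Two Known Tools

Pisier (1989, Chapter 7) proved the following existence theorem for regular $M$-ellipsoids. There is an absolute constant $C$ such that, for every $\alpha\in(1/2,1]$ and every symmetric convex body $\mathcal B\subset\mathbb R^d$, some centered ellipsoid $\mathcal E$ has this property. For each integer $1\le j\le d$, with $t=C(\alpha-1/2)^{-1/2}(d/j)^\alpha$, the body $\mathcal B$ is covered by $2^j$ translates of $t\mathcal E$, and $\mathcal E$ is covered by $2^j$ translates of $t\mathcal B$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that the following holds. Let $j\ge1$ be an integer, $\lambda\ge4$, $d\le\lambda j$ and $R\ge C_0\lambda\log\lambda$. Every symmetric convex body $\mathcal B\subset\mathbb R^d$ has a centered ellipsoid $\mathcal E$ such that $2^j$ translates of $R\mathcal E$ cover $\mathcal B$, and $2^j$ translates of $\mathcal B$ cover $\mathcal E$.*

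*Proof.* Apply Pisier's theorem with $\alpha=1/2+1/\log\lambda$ and with $\min\{j,d\}$ in place of $j$. Then $t^2\le4C^2\lambda\log\lambda$. Replace $\mathcal E$ by $\mathcal E/t$. The case $d=0$ is trivial. ∎

**Lemma 3. (Marton 1986)** *Let $a$ be a random element of $\{0,1,2,3\}^K$ with entropy $2K-D$ bits. Then $a$ can be coupled with a uniform element so that the expected number of coordinates in which they differ is at most $\sqrt{KD/2}$.*

### B.2 Block Distributions

Let $n$ be the largest even integer not exceeding $b/4$, and let $1\le K\le2^{b/2}$ be an integer. Split the first $K4^n\le N$ scores into $K$ consecutive blocks of size $4^n$. A *configuration* $x$ selects one score $x_i$ in each block $i$. Let $P_x$ be the uniform distribution on these $K$ scores.

Let $\mathcal C$ be the convex set of distributions that give mass $1/K$ to every block. Its difference set $\mathcal D=\mathcal C-\mathcal C$ is convex and symmetric. Write $A_i(\mu,\nu)$ for $A$ applied to the restrictions of $\mu$ and $\nu$ to block $i$.

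If $\mu$ and $\nu$ each sum to zero and are supported on disjoint intervals, then $A(\mu,\nu)=0$, because the comparison is constant on the product of their supports. Hence

$$A(\mu,\nu)=\sum_{i=1}^KA_i(\mu,\nu),\qquad|A_i(\mu,\nu)|\le\frac2{K^2}\qquad(\mu,\nu\in\mathcal D).\tag{2}$$

The inequality holds because $A_i(\mu,\nu)$ expands into two added and two subtracted terms, each in $[0,K^{-2}]$.

### B.3 The Lower Bound

Set

$$K=\left\lfloor\frac1{432\epsilon}\right\rfloor,\qquad j=\lfloor2^{-18}nK\rfloor,\qquad R=\frac{\sqrt n}{768},\qquad\lambda=\frac{R}{C_0\log n}.$$

Assumption 1 gives $1\le K\le2^{b/2}$ and $K\ge1/(864\epsilon)$. For large $b_0$ we have $n\ge2^{18}$, $j\ge2^{-19}nK$ and $4\le\lambda\le n$. Thus $R\ge C_0\lambda\log\lambda$. For a small enough absolute constant $c$, the assumed bound on $m$ implies $2m\le\lambda j$.

Define the linear map

$$G\mu=\sum_s\mu(s)\big(g_1(s,1),\,g_1(s,-1)\big)\in\mathbb R^{2m}.$$

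The vectors $GP$ and $GQ$ determine $u_1$. In Steps 1–4 we find

$$\mu,\nu\in\mathcal D\quad\text{with}\quad G\mu=G\nu=0\quad\text{and}\quad A(\mu,\nu)\ge\frac1{18K}.\tag{3}$$

**Step 1: Restriction to a Euclidean ball.** Apply Lemma 2 to $\mathcal B=G\mathcal D$ inside its linear span. Let $\|\cdot\|$ be the Euclidean norm on that span with unit ball $\mathcal E$. All points $GP_x$ lie in one translate of $\mathcal B$. So there is a set $X$ of at least $2^{-j}4^{nK}$ configurations whose points $GP_x$ lie in one ball of radius $R$.

**Step 2: A digit with high entropy and little effect.** Let $x$ be uniform on $X$. Write each $x_i$, relative to the start of its block, with $n$ digits in base 4, most significant first. Let $a_l\in\{0,1,2,3\}^K$ collect the $l$-th digits, and let $v_l=(a_1,\dots,a_l)$ be the *prefix* of length $l$.

For a prefix $v$ of length $l$ and positive probability, put $P_v=\mathbb E[P_x\mid v_l=v]\in\mathcal C$. If $l<n$, also put

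$$D(v)=2K-H(a_{l+1}\mid v_l=v),\qquad V(v)=\mathbb E\big[\|G(P_{v_{l+1}}-P_v)\|^2\mid v_l=v\big],$$

where $H$ is entropy in bits. Both quantities are nonnegative. The chain rule gives

$$\sum_{l=0}^{n-1}\mathbb E\,D(v_l)=2nK-\log|X|\le j.$$

The sequence $GP_{v_l}$ is a martingale ending at $GP_x$. Its increments are orthogonal, so by Step 1,

$$\sum_{l=0}^{n-1}\mathbb E\,V(v_l)=\mathbb E\|GP_x-\mathbb E\,GP_x\|^2\le R^2.$$

Hence some $l\in\{n/2,\dots,n-1\}$ satisfies $\mathbb E[D(v_l)/j+V(v_l)/R^2]\le4/n$. Fix this $l$. Call a prefix $v$ of length $l$ and positive probability *good* if

$$D(v)\le\frac{8j}n\le2^{-15}K\qquad\text{and}\qquad V(v)\le\frac{8R^2}n.$$

By Markov's inequality, $v_l$ is good with probability at least $1/2$. Each prefix has probability at most $4^{(n-l)K}/|X|\le2^j4^{-lK}$. So there are at least $2^{-j-1}4^{lK}$ good prefixes.

**Step 3: An interleaved pair for each good prefix.** Fix a good $v$. In block $i$ it determines an interval $J_i(v)$ of $4^{n-l}$ scores. If $va$ denotes its extension by a digit vector $a$, then the mass of $P_{va}$ in block $i$ lies in quarter number $a(i)$ of $J_i(v)$.

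Let $z$ be uniform on $\{0,1,2,3\}^K$. For $t=0,1,2,3$, let $z^t$ be obtained by adding $t$ modulo 4 to every coordinate. Each $z^t$ is uniform. Using the coupling of Lemma 3, draw $a^t$ conditionally on $z^t$ so that $a^t$ has the law of $a_{l+1}$ given $v_l=v$, and differs from $z^t$ in at most $K/256$ coordinates on average.

Call block $i$ *spoiled* if $a^t(i)\ne z^t(i)$ for some $t$. Let $Y_1$ be the number of spoiled blocks, and let $Y_2=\sum_{t=0}^3\|G(P_{va^t}-P_v)\|^2$. Then $\mathbb EY_1\le K/64$ and $\mathbb EY_2\le32R^2/n$. The sum $64Y_1/K+nY_2/(32R^2)$ has mean at most 2, so some outcome of positive probability has

$$Y_1\le K/32\qquad\text{and}\qquad Y_2\le64R^2/n.$$

Fix such an outcome and define

$$\alpha_v=P_{va^2}-P_{va^0}\in\mathcal D,\qquad\beta_v=P_{va^1}-P_{va^3}\in\mathcal D.$$

The bound on $Y_2$ gives

$$\|G\alpha_v\|,\ \|G\beta_v\|\le\sqrt{2Y_2}\le\frac{12R}{\sqrt n}=\frac1{64}.\tag{4}$$

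In an unspoiled block $i$, the four distributions occupy four different quarters. Writing $e_t=a^t(i)$, we obtain

$$K^2A_i(\alpha_v,\beta_v)=\mathbb I_{[e_2>e_1]}-\mathbb I_{[e_2>e_3]}-\mathbb I_{[e_0>e_1]}+\mathbb I_{[e_0>e_3]}=1.\tag{5}$$

The last equality holds for each of the four possible values $(0,1,2,3)$, $(1,2,3,0)$, $(2,3,0,1)$ and $(3,0,1,2)$ of $(e_0,e_1,e_2,e_3)$.

**Step 4: Cancellation between two prefixes.** By Lemma 2, $\mathcal E/64$ is covered by $2^j$ translates of $\mathcal B/64$. Using (4), assign to each good $v$ one translate containing $G\alpha_v$ and one containing $G\beta_v$. At least $2^{-3j-1}4^{lK}$ good prefixes receive the same pair of translates. Let $v$ be one of them.

The number of prefixes $v'$ with $J_i(v')=J_i(v)$ in at least $K/32$ blocks is at most

$$2^K4^{l(K-K/32)}\le2^{K-nK/32}4^{lK}<2^{-3j-1}4^{lK}.$$

Here we used $l\ge n/2$ and $nK/32>3j+K+1$. So some good $v'$ has the same pair of translates as $v$ and shares its interval with $v$ in fewer than $K/32$ blocks. Put

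$$\mu_0=\alpha_v-\alpha_{v'}\in2\mathcal D,\qquad\nu_0=\beta_v-\beta_{v'}\in2\mathcal D.$$

All but at most $3K/32$ blocks are unspoiled for both prefixes and have $J_i(v)\ne J_i(v')$. In such a block, the cross terms $A_i(\alpha_v,\beta_{v'})$ and $A_i(\alpha_{v'},\beta_v)$ vanish, since they pair zero-sum vectors on disjoint intervals. So (5) gives $A_i(\mu_0,\nu_0)=2/K^2$. In every other block, (2) gives $A_i(\mu_0,\nu_0)\ge-8/K^2$. Therefore

$$A(\mu_0,\nu_0)\ge\frac1K\left(2-10\cdot\frac3{32}\right)\ge\frac1K.$$

Because $v$ and $v'$ have the same translates, $G\mu_0$ and $G\nu_0$ lie in $\mathcal B/32$. Choose $\rho,\rho'\in\mathcal D/32$ with $G\rho=G\mu_0$ and $G\rho'=G\nu_0$. By (2),

$$A(\mu_0-\rho,\nu_0-\rho')\ge\frac1K\left(1-\frac18-\frac18-\frac1{512}\right)\ge\frac1{2K}.$$

The vectors $\mu=(\mu_0-\rho)/3$ and $\nu=(\nu_0-\rho')/3$ lie in $\mathcal D$ and satisfy (3).

**Step 5: Two indistinguishable scorers.** Write $\mu=P^1-P^0$ and $\nu=Q^1-Q^0$ with $P^0,P^1,Q^0,Q^1\in\mathcal C$. Consider the pairs of distributions

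$$(P^0+\sigma_1\mu,\ Q^0+\sigma_2\nu),\qquad\sigma\in[0,1]^2.$$

They all produce the same $u_1$. Hence $u_2$ is affine in $\sigma$, and is constant along some direction $\delta$ with $\max\{|\delta_1|,|\delta_2|\}=1/2$. Their AUC is

$$\Phi(\sigma)=\theta_0+\theta_1\sigma_1+\theta_2\sigma_2+A(\mu,\nu)\sigma_1\sigma_2$$

for some constants $\theta_0,\theta_1,\theta_2$. For $\sigma\in[1/4,3/4]^2$, both points $\sigma\pm\delta/2$ lie in the unit square, and

$$\Phi(\sigma+\delta/2)-\Phi(\sigma-\delta/2)=\theta_1\delta_1+\theta_2\delta_2+A(\mu,\nu)(\sigma_1\delta_2+\sigma_2\delta_1).$$

As $\sigma$ varies, the right side ranges over an interval of length at least $A(\mu,\nu)/4$. For some $\sigma$ its absolute value is therefore at least

$$\frac{A(\mu,\nu)}8\ge\frac1{144K}\ge3\epsilon.$$

The two corresponding pairs have the same $u_1$ and $u_2$, so the formula errs by more than $\epsilon$ on one of them. ∎

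## Appendix C: Proof of Theorem 2

Use the blocks of Appendix B.2 with $K=\lfloor1/(24\epsilon)\rfloor\ge1/(48\epsilon)$, and put $\theta=1/(32L)$. Suppose a formula has width $m$ with $m+1\le b/(768\epsilon\log(32L))$.

For $t=0,\dots,L$ we construct a compact convex set $\mathcal C_t\subseteq\mathcal C$ and a set $X_t$ of configurations with three properties:

1. All pairs in $\mathcal C_t\times\mathcal C_t$ produce the same $u_1,\dots,u_t$.
2. $|X_t|\ge\theta^{2(m_1+\dots+m_t)}4^{nK}$.
3. For each $x\in X_t$, the set $\mathcal C_t$ contains a point $p_x\in(1-\theta)^tP_x+(1-(1-\theta)^t)\mathcal C$.

Start with $\mathcal C_0=\mathcal C$ and all configurations. At level $t$, substitute the common values $u_1,\dots,u_{t-1}$ into $g_t$, and define a linear map $G_t$ into $\mathbb R^{2m_t}$ as in Appendix B.3.

For each $x\in X_{t-1}$, the set $G_t((1-\theta)p_x+\theta\mathcal C_{t-1})$ lies in $G_t\mathcal C_{t-1}$. It has at least a $\theta^{2m_t}$ fraction of the volume of $G_t\mathcal C_{t-1}$, measured in the affine hull. By averaging, some point $z$ lies in at least this fraction of the sets. Let $X_t$ consist of the corresponding $x$, and let $\mathcal C_t=\mathcal C_{t-1}\cap G_t^{-1}(z)$. Replace $p_x$ by a preimage of $z$ in $(1-\theta)p_x+\theta\mathcal C_{t-1}$. All three properties are preserved.

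For large $b_0$,

$$2(m+1)\log(32L)\le Kb/8<K(n-1),$$

so $|X_L|>2^K4^{nK/2}$. At most $2^K4^{nK/2}$ configurations agree with a given one in at least half of the blocks. Hence some $x,x'\in X_L$ differ in more than half of the blocks. After exchanging them if necessary, $x_i<x'_i$ in at least $K/4$ blocks.

For $P,Q\in\mathcal C$ we have $A(P,Q)=\frac{K-1}{2K}+\sum_iA_i(P,Q)$, with each $A_i(P,Q)\in[0,K^{-2}]$. It follows that

$$A(P_x,P_x)-A(P_x,P_{x'})\ge\frac1{4K}.$$

By property 3, replacing $P_x,P_{x'}$ with $p_x,p_{x'}$ changes each of these two AUCs by at most $(1-(1-\theta)^{2L})/K\le1/(16K)$. Thus

$$A(p_x,p_x)-A(p_x,p_{x'})\ge\frac1{8K}\ge3\epsilon.$$

By property 1, both pairs have the same value $u_L$. The error of the formula therefore exceeds $\epsilon$. ∎

## Appendix D: Proof of Corollary 2

For the lower bound, send a positive $b$-bit score $s$ to $(2s+1)\gamma$ and a negative score $s'$ to $2s'\gamma$. Both images lie in $[0,1]$. Their difference is at least $\gamma$ if $s\ge s'$, and at most $-\gamma$ otherwise. So $A_\gamma$ of the image distributions equals $A(P,Q)$. Composing a formula for $A_\gamma$ with these maps gives a formula for $A$ with the same number of levels and the same width. Theorem 1 applies.

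For the upper bound, round the negative scores to a uniform grid of $2^{b'}$ points, moving each by at most $\gamma\epsilon$. By Assumption 1 we may take $b'=O(b)$. This changes $A_\gamma$ by at most $\epsilon/2$. Run the first two levels of Algorithm 1 on the rounded scores with accuracy $\epsilon/2$. By (1), they determine a step function $\widehat F$ that approximates the rounded negative distribution function within $\epsilon/2$ on the whole real line.

If $\xi$ is uniform on $[-\gamma,\gamma]$, then

$$\mathrm{clip}\left(\frac12+\frac{s-s'}{2\gamma}\right)=\Pr(s'\le s+\xi).$$

Let the third level average $\frac1{2\gamma}\int_{-\gamma}^{\gamma}\widehat F(s+\xi)\,d\xi$ over the positive scores $s$. The total error is at most $\epsilon$, and the width is $O(b/\epsilon)$. ∎
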